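# SUBLINEAR CONVERGENCE OF BFGS WITH AN EXACT LINE SEARCH ON HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton proved that steepest descent, with exact minimization along each search ray, is linearly convergent on every positively homogeneous function that is positive and $C^2$ away from the origin. We show that their theorem has no analogue for BFGS. Given any $p>0$ and any finite $r\ge2$, we construct a nonconvex function of three variables in their class, $C^r$ away from the origin, and a BFGS run with $f(x_k)\ge k^{-p}$ for all $k\ge1$. Any lower bound that decays faster than all powers of $k$ can be achieved with $r=\infty$. The result for finite $r$ is sharp: for every function in the class, BFGS satisfies $f(x_k)=O(k^{-p})$ for some $p>0$ depending on the function. The dimension and the nonconvexity are also necessary, since convergence is R-linear for functions in the class that are convex or have two variables.

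**Key words.** BFGS, quasi-Newton, nonsmooth, exact line search, positively homogeneous, lower bound

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

Powell [Pow76] proved that the BFGS method converges on smooth convex functions with bounded level sets. Without convexity it can fail, as shown by examples of Powell [Pow84], Dai [Dai02], Mascarenhas [Mas04, Mas14] and Diao [Dia26]. Nonetheless, experiments indicate that even on nonsmooth nonconvex problems the method usually converges, at a linear rate [LO13].

The simplest model of a nonsmooth minimizer is a positively homogeneous function that is positive and $C^2$ away from the origin. Lewis and Overton [LO08, Theorem 7.1] showed that steepest descent with an exact line search converges Q-linearly on every such function, convex or not. For BFGS they proved linear convergence on the Euclidean norm in the plane. They also observed that the rate of BFGS on $\|Ax\|$, unlike that of steepest descent, is unaffected by the conditioning of $A$. It is natural to expect BFGS to be linearly convergent on the whole class.

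Subsequent work leaves this question open. For Armijo–Wolfe line searches, Guo and Lewis [GL18] proved convergence on the Euclidean norm in every dimension, and Xie [Xie26] proved convergence on all coercive convex positively homogeneous functions. The closest lower bound that we know is due to Chen [Che26]. It uses a sequence of functions on $\mathbf R^3$ in the class above, and a strong Wolfe line search, to produce convergence factors tending to one. Each of those runs still converges linearly.

Here we show that, on a single function, BFGS can be slower than any prescribed negative power of the iteration count. Section 2 fixes the notation and Section 3 states the result. We construct the iterates in Section 4 and fit a function to them in Section 5. This order of construction, and the use of polygonal cycles, come from the counterexamples cited above. In Section 6 we prove a matching upper bound: on each function in the class, the values decay like some negative power. In Section 7 we show that the example can be neither planar nor convex. Section 8 records what remains open.

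## 2. The Algorithm.

For $2\le r\le\infty$, let $\mathcal F_n^r$ denote the set of functions $f:\mathbf R^n\to\mathbf R$ that satisfy $f(tx)=tf(x)$ for $t\ge0$ and are positive and $C^r$ on $\mathbf R^n\setminus\{0\}$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given $x_0\ne0$ and a positive definite matrix $H_0$, the BFGS method computes

$$s_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

As in [LO08], the line search is *exact* when $\alpha_k$ globally minimizes $f(x_k-\alpha H_kg_k)$ over $\alpha\ge0$. The method terminates if it reaches the origin. Put

$$\delta_k=-g_k^Ts_k,\qquad \Delta_k=f_k-f_{k+1},\qquad h_k=g_k^TH_kg_k.$$

Exactness gives $g_{k+1}^Ts_k=0$, and Euler's identity gives $g_k^Tx_k=f_k$. Hence

$$y_k^Ts_k=\delta_k>0,\qquad g_{k+1}^Tx_k=f_{k+1},\qquad y_k^Tx_{k+1}=\delta_k-\Delta_k.\tag{2.1}$$

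In terms of $B_k=H_k^{-1}$, the update is

$$B_{k+1}=\hat B_k+\frac{y_ky_k^T}{\delta_k},\qquad\text{where}\quad \hat B_k=B_k-\frac{g_kg_k^T}{h_k}.\tag{2.2}$$

The matrix $\hat B_k$ is positive semidefinite, and $s_k$ spans its null space.

We also need runs that are not yet attached to a function. A *formal run* is a sequence $(x_k,g_k,B_k)$ such that $B_0$ is positive definite, $g_k\ne0$, the step $s_k$ is a positive multiple of $-B_k^{-1}g_k$, $g_{k+1}^Ts_k=0$, and (2.2) holds. For such a run we define $f_k=g_k^Tx_k$, so (2.1) still holds.

## 3. Slow Convergence in Three Variables.

Our main result is the following.

**THEOREM 3.1.** *Let $n\ge3$ and $r\ge2$ be integers, and let $(\epsilon_k)$ be a positive sequence with $\epsilon_k=O(k^{-p})$ for some $p>0$. There exist $f\in\mathcal F_n^r$ and $x_0$ such that BFGS with an exact line search and $H_0=I$ does not terminate, and*

$$f(x_k)\ge\epsilon_k\qquad\text{for all }k.$$

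*Each line search has a unique solution, and $\Delta_k\ge\delta_k/10$. If $\epsilon_k=O(k^{-p})$ for every $p>0$, then $f$ can be chosen in $\mathcal F_n^\infty$.*

The steps therefore also satisfy the strong Wolfe conditions, for any Armijo parameter up to $1/10$ and any curvature parameter.

The mechanism is a smooth counterpart of the null steps of [LO08, Proposition 3.2], which confine all later iterates to a hyperplane. A step with tiny $\delta_k$ but a substantial gradient change confines the iterates *approximately* to a plane. They can then circle in that plane for a long time with almost no progress. We arrange for each such phase to end with another step of the same kind, which confines the iterates still more tightly to a new plane.

The next lemma tracks the plane through its normal $\nu_k$, and the confinement through a small number $\kappa_k$.

**LEMMA 3.2.** *Suppose that a formal run in $\mathbf R^3$ satisfies*

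$$\hat B_k=\frac{\nu_k\nu_k^T}{\kappa_k}+\frac{y_{k-1}y_{k-1}^T}{\delta_{k-1}}\tag{3.3}$$

*with $\kappa_k>0$. Then $s_k$ is orthogonal to $\nu_k$ and $y_{k-1}$, and $g_{k+1}=\lambda\nu_k+ty_{k-1}$ for some scalars $\lambda,t$. If $t\ne0$, then (3.3) holds at $k+1$ with*

$$\nu_{k+1}=\nu_k-\frac{\lambda\kappa_k}{t\delta_{k-1}}\,y_{k-1},\qquad \kappa_{k+1}=\kappa_k\Big(1+\frac{\lambda^2\kappa_k}{t^2\delta_{k-1}}\Big).$$

*In particular, $\nu_{k+1}^Ts_k=0$.*

**Proof** The null space of $\hat B_k$ is spanned by $s_k$, so $\nu_k$ and $y_{k-1}$ form a basis of $s_k^\perp$. With $h=\lambda^2\kappa_k+t^2\delta_{k-1}$, expansion gives

$$\hat B_k=\frac{\nu_{k+1}\nu_{k+1}^T}{\kappa_{k+1}}+\frac{g_{k+1}g_{k+1}^T}{h}.$$

By (2.2), the nonsingular matrix $B_{k+1}$ is a sum of three rank-one terms. Their vectors are therefore independent, which implies $g_{k+1}^TB_{k+1}^{-1}g_{k+1}=h$. □

We may replace $(\nu_k,\kappa_k)$ by $(t\nu_k,t^2\kappa_k)$ for any $t\ne0$. We call the pair *normalized* if $\nu_k^Tx_k=1$.

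## 4. The Iterates.

We construct a formal run in $\mathbf R^3$ consisting of phases $j=J,J+1,\ldots$, each described in its own coordinates.

Let $N(j)$ be the least positive integer such that $\epsilon_k\le2^{-j}$ for all $k\ge N(j)$. Then $N(j)=O(2^{j/p})$. Set

$$\rho=10^4\cdot2^{10(r+1)/p}.$$

For the $C^\infty$ assertion, where $N(j)=2^{o(j)}$, set $\rho=10^4$ instead.

We will choose a large constant $\Lambda$, and then a large $J$. Constants implied by $O$, $\Omega$ and $\asymp$ may depend on $\rho$ and $(\epsilon_k)$. They do not depend on $J$, the phase or the step, nor on $\Lambda$ until it has been fixed. The symbol $o(1)$ refers to $J\to\infty$, uniformly over phases and steps.

### The geometry.

Let $e_1,e_2,e_3$ be the standard basis. Put $z(\phi)=(\cos\phi,\sin\phi,1)^T$, and let $\mathcal K$ be the cone of all positive multiples of these vectors. Define

$$T=\frac13\begin{bmatrix}-5&0&4\\0&-3&0\\-4&0&5\end{bmatrix},\qquad b=T^Te_3,\qquad \omega=\cos^{-1}\frac45\approx36.87^\circ.$$

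Then $T^2=I$, and $T$ maps $\mathcal K$ onto itself, acting on $w=\tan(\phi/2)$ by $w\mapsto-1/(3w)$. In particular,

$$Tz(\pm\omega)=\tfrac35\,z(\mp\pi/2).$$

By *the pentagon* and *the hexagon* we mean the regular polygons inscribed in the circle $z(\cdot)$ with a vertex at $z(-\omega)$.

Up to small displacements, each phase follows the same itinerary. It arrives along the diameter from $z(\pi/2)$ to $z(-\pi/2)$ and moves to $z(-\omega)$. It then makes counterclockwise circuits of the pentagon, the hexagon, and the pentagon again. It leaves along the *exit chord* from $z(-\omega)$ to $z(\omega)$, which $T$ carries to a multiple of the arrival diameter.

For points $z_i$ on the circle close to this itinerary, put $d_i=z_{i+1}-z_i$ and write

$$d_{i+1}=a_id_i-c_id_{i-1}.\tag{4.1}$$

If $\vartheta_i$ is the turning angle from $d_{i-1}$ to $d_i$, then

$$a_i=\frac{\|d_{i+1}\|}{\|d_i\|}\,\frac{\sin(\vartheta_i+\vartheta_{i+1})}{\sin\vartheta_i},\qquad c_i=\frac{\|d_{i+1}\|}{\|d_{i-1}\|}\,\frac{\sin\vartheta_{i+1}}{\sin\vartheta_i}.$$

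Each turning angle is the mean of the two adjacent arcs. The arcs of the itinerary are $180^\circ$, $90^\circ-\omega$, $72^\circ$, and thereafter $72^\circ$, $60^\circ$ or $2\omega$. The largest sum $\vartheta_i+\vartheta_{i+1}$ is thus the first, namely $216^\circ-\omega<180^\circ$. Consequently $a_i$ and $c_i$ are positive and $\asymp1$. On the hexagon $a_i=1$, and on the pentagon $a_i=\gamma:=2\cos72^\circ<1$.

### A reference sequence.

Define

$$z^*_{-1}=z(\pi/2),\qquad z_0^*=z(-\pi/2),\qquad z_i^*=z\Big(-\omega+\frac{2\pi(i-1)}5+\frac1{J+i}\Big)\quad(i\ge1),$$

with corresponding $d_i^*$ and $a_i^*$. Put

$$\mu=\frac13+\frac5{3\rho},\qquad g_0^*=\Big(1+\frac1\rho\Big)b-\mu e_3,\qquad \delta_0^*=-g_0^{*T}d_0^*,\qquad \delta_{i+1}^*=a_i^*\delta_i^*.$$

Rotation invariance gives $a_i^*=\gamma+O((J+i)^{-2})$ for $i\ge2$, so $\delta_i^*\asymp\gamma^i$. For large $J$ we have $\delta_0^*<1.07$, $\delta_1^*<0.03$ and $a_1^*<1$. Hence $\sum\delta_i^*<1.2$, and

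$$\beta:=\Big(3\sum_{i\ge0}\delta_i^*\Big)^{-1}>\frac14.$$

Define $g_i^*$ by

$$g_i^{*T}d_{i-1}^*=0,\qquad g_i^{*T}d_i^*=-\delta_i^*,\qquad g_i^{*T}z_i^*=1+\beta\sum_{l\ge i}\delta_l^*.$$

This agrees with the definition of $g_0^*$, since $g_0^{*T}z_0^*=4/3$. We have $g_i^*=e_3+O(\gamma^i)$, and (4.1) gives

$$(g_{i+1}^*-g_i^*)^Td_{i+1}^*=0.\tag{4.2}$$

### The targets for a phase.

Phase $j$ inherits a number $\kappa=\kappa(j)$ satisfying

$$\rho^{-j}\le\kappa\le\rho^{-j/2}.\tag{4.3}$$

Define $\zeta_j>0$ by requiring $Tz(\pi/2-(j+1)^{-3})$ to have angle $-\omega-\zeta_j$. Then $\zeta_j\asymp j^{-3}$ and $\zeta_{j-1}-\zeta_j\asymp j^{-4}$. The targets $z_{-1},\ldots,z_{L+1}$ are the following points on the circle.

* *The head.* Let $m$ be the least positive index with $m\equiv1\pmod5$ and $\delta_m^*\le\kappa^{1/2}$. For $-1\le i\le m$, obtain $z_i$ by adding $(-1)^ij^{-3}$ to the angle of $z_i^*$.
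* *The tail.* For $m<i\le L$, make $N(j)$ circuits of the hexagon and then $m'$ circuits of the pentagon, where $m'$ is least such that $\kappa^{1/2}\gamma^{5m'}\le\Lambda\kappa$. Thus $L=m+6N(j)+5m'$. Obtain $z_i$ by subtracting
$$\zeta_j+\frac{L-i}{2L}(\zeta_{j-1}-\zeta_j)$$
from the angle of the corresponding vertex. In particular, $z_L=z(-\omega-\zeta_j)$.
* *The exit.* Set $z_{L+1}=z(\omega+\zeta_j)$.

Note that $T$ maps $z_L$ and $z_{L+1}$ to the targets $z_{-1}$ and $z_0$ of the next phase, multiplied by the common factor $b^Tz_L$.

Both $m$ and $m'$ are $O(j)$. Our choice of $\rho$ therefore ensures, for large $J$,

$$L\le\kappa^{-1/10},\qquad \sup_j\,(j^4L)^{r+1}\kappa^{1/3}<\infty.\tag{4.4}$$

In the $C^\infty$ case the second property holds for every finite $r$.

Define $\bar\delta_0=-g_0^{*T}d_0$ and $\bar\delta_{i+1}=a_i\bar\delta_i$. The angular displacements from the itinerary have total variation $o(1)$, so they change products of the $a_i$ by bounded factors. Thus $\bar\delta_i\asymp\gamma^i$ in the head and $\bar\delta_i\asymp\kappa^{1/2}$ on the hexagon, after which there is geometric decay to $\bar\delta_L\asymp\Lambda\kappa$. It follows that

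$$\sum_{i\le m}\Big(\kappa^{2/3}+\frac\kappa{\bar\delta_i}\Big)=O(\kappa^{1/2}),\qquad \sum_{i\le L}\Big(\kappa^{2/3}+\frac\kappa{\bar\delta_i}\Big)=O\Big(\kappa^{2/5}+\frac1\Lambda\Big).\tag{4.5}$$

The alternating displacement in the head preserves the directions of the chords: $d_i$ is parallel to $d_i^*$ for $i<m$. Induction using (4.1) and (4.2) then gives

$$g_i^{*T}d_{i-1}=0,\qquad g_i^{*T}d_i=-\bar\delta_i\qquad(0\le i<m).\tag{4.6}$$

This will allow different phases to use almost the same gradients at distinct points.

Finally, define target values by $\bar f_i=g_i^{*T}z_i$ for $0\le i\le m$, and $\bar f_{i+1}=\bar f_i-\beta\bar\delta_i$ for $m\le i<L$. In the head, $g_i^{*T}(z_i-z_i^*)=O(\gamma^ij^{-3})$. Hence

$$\bar f_i-\bar f_{i+1}=(\beta+o(1))\bar\delta_i\qquad(0\le i<L).\tag{4.7}$$

Moreover, $\bar f_i-1$ is $O(\gamma^i)$ in the head and $O(\kappa^{2/5})$ in the tail.

### Entering a phase.

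We number the iterates within a phase from $0$, and require the following entry conditions.

(i) The point $x_0$ lies in $\mathcal K$, and its search ray meets $\mathcal K$ again at a point that we take as $x_1$. The vectors $x_0-z_0$, $x_1-z_1$ and, for some $t\in[\frac12,1]$, $s_{-1}-td_{-1}$ have norm at most $\kappa^{2/3}$.

(ii) Equation (3.3) holds with a normalized pair $(\nu_0,\kappa_0)$, where $\kappa_0=\kappa$, $\nu_0^Ts_{-1}=0$ and $\|\nu_0-e_3\|\le\kappa^{9/10}$.

(iii) We have $\|g_0-g_0^*\|\le\kappa^{1/3}$, $g_0^Ts_{-1}=0$, $y_{-1}^Ts_{-1}=\delta_{-1}\le1$ and $y_{-1}^Tx_0=\delta_{-1}/2$.

To start phase $J$, take $\kappa=\rho^{-J}$, $x_0=z_0$, $g_0=g_0^*$, $s_{-1}=d_{-1}$ and $\delta_{-1}=1$. Let $y_{-1}$ have inner products $1,0,\frac12$ with $d_{-1},d_0,z_0$, respectively. Then

$$B_0=\kappa^{-1}e_3e_3^T+y_{-1}y_{-1}^T+g_0g_0^T$$

is positive definite, and the entry conditions hold.

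### Following the targets.

We next choose $g_{i+1}$ and $x_{i+2}$ for $0\le i<L$. The last point, $x_{L+1}$, is provisional. We maintain (3.3) with normalized pairs, the equation $f_i=\bar f_i$ for $i\ge1$, and the bounds

$$\|\nu_i-e_3\|\le\kappa^{4/5},\qquad \|x_{i+1}-z_{i+1}\|\le\kappa^{2/3},\qquad \frac{\kappa_i}\kappa,\ \frac{\delta_i}{\bar\delta_i}\in\Big[\frac12,2\Big].\tag{4.8}$$

Suppose that these hold through index $i$. The vectors $s_{i-1},s_i,x_i$ form a uniformly well-conditioned basis, and $\delta_{i-1}=O(\delta_i)$. By (2.1) and (4.7), or by (iii) if $i=0$, we have $y_{i-1}^Tx_i=\eta\delta_{i-1}$ with $\eta=O(1)$. The inner products of $y_{i-1}$ with the basis therefore show that $y_{i-1}=O(\delta_{i-1})$.

If $i<L-1$, put $z=z_{i+2}$. If $i=L-1$, take the second intersection of $\mathcal K$ with the line through $x_L$ in the direction $\nu_{L-1}\times b$, and let $z$ be its multiple with third coordinate one. Since $e_3\times b$ is parallel to $d_L$, in this case

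$$z-z_{L+1}=O(\|\nu_{L-1}-e_3\|+\|x_L-z_L\|).$$

For a bounded parameter $\tau$, to be determined, set

$$x_{i+2}=\frac{1-\kappa_i\tau}{\nu_i^Tz}\,z.$$

Because $\nu_i$ annihilates $s_{i-1}$ and $s_i$, we can write

$$s_{i+1}=as_i-cs_{i-1}-\kappa_i\tau x_i.$$

Here $a$ and $c$ depend continuously on $\tau$, with $a=a_i+O(\kappa^{2/3})$ and $c\asymp1$. Put $c'=c+\kappa_i\tau\eta$ and $D=a\delta_i+\kappa_i\tau f_i$. Both are positive for large $\Lambda$ and $J$, and

$$\nu_i^Ts_{i+1}=-\kappa_i\tau,\qquad y_{i-1}^Ts_{i+1}=-c'\delta_{i-1},\qquad g_i^Ts_{i+1}=-D.$$

Choose

$$g_{i+1}=\frac{D}{\kappa_i\tau^2+c'^2\delta_{i-1}}\,(\tau\nu_i+c'y_{i-1}).$$

Then $g_{i+1}^Ts_i=0$ and $g_{i+1}^Ts_{i+1}=-D$, so $y_i^Ts_{i+1}=0$. Lemma 3.2 gives, before normalization,

$$\nu_{i+1}=\nu_i-\frac{\kappa_i\tau}{c'\delta_{i-1}}y_{i-1},\qquad \kappa_{i+1}=\kappa_i\Big(1+\frac{\kappa_i\tau^2}{c'^2\delta_{i-1}}\Big),$$

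and hence $\nu_{i+1}^Ts_{i+1}=0$. Thus $s_{i+1}$ is a descent direction in the null space of $\hat B_{i+1}$. It is a valid next step of the formal run, with $\delta_{i+1}=D$.

It remains to impose $g_{i+1}^Tx_i=\bar f_{i+1}$. With $\tau=\sigma\delta_{i-1}/\delta_i$, this equation becomes

$$a\sigma+\kappa_i\sigma^2\,\frac{(f_i-\bar f_{i+1})\delta_{i-1}}{\delta_i^2}=\bar f_{i+1}c'^2-Dc'\eta.$$

On any fixed interval of values of $\sigma$, the second term is $o(1)$. For large $J$, the right side is bounded by a constant independent of that interval. Since $a\asymp1$, the intermediate value theorem gives a solution $\sigma=O(1)$.

Normalizing $\nu_{i+1}$ multiplies it by $1+O(\kappa)$, so we obtain

$$\nu_{i+1}-\nu_i=O(\kappa),\qquad \frac{\kappa_{i+1}}{\kappa_i}=1+O\Big(\frac\kappa{\bar\delta_i}\Big),\qquad \frac{\delta_{i+1}}{a_i\delta_i}=1+O\Big(\kappa^{2/3}+\frac\kappa{\bar\delta_i}\Big).$$

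Also $x_{i+2}-z=O(\|\nu_i-e_3\|+\kappa)$, and initially $\delta_0/\bar\delta_0=1+O(\kappa^{1/3})$. By (4.4) and (4.5), accumulating these estimates proves (4.8) at index $i+1$, provided that $\Lambda$ and then $J$ are large. This completes the induction, and gives the sharper bounds

$$\nu_i-e_3=O(\kappa^{9/10})\quad(0\le i\le L),\qquad x_i-z_i=O(\kappa^{9/10})\quad(2\le i\le L+1).\tag{4.9}$$

Taking inner products with $s_{i-1},s_i,x_i$ shows that $g_i=f_i\nu_i+O(\delta_i)$. Hence

$$g_i-e_3=O(\gamma^i)\quad(0\le i\le m),\qquad g_i-e_3=O(\kappa^{2/5})\quad(m\le i\le L).\tag{4.10}$$

In the head, (4.5) gives $\delta_i/\bar\delta_i=1+O(\kappa^{1/3})$. Using (4.6) and the definition of $\bar f_i$ for $i<m$, and (4.10) for $i=m$, we deduce

$$g_i-g_i^*=O(\kappa^{1/3})\qquad(0\le i\le m).\tag{4.11}$$

### Leaving a phase.

Rename the provisional quantities $x_{L+1},s_L,\delta_L$ as $\tilde x,\tilde s,\tilde\delta$. We have $\tilde\delta\asymp\Lambda\kappa$, and the special choice of the last target gives $b^T\tilde s=O(\kappa)$. We shorten this step, setting

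$$x_{L+1}=x_L+\ell\tilde s,\qquad \ell=\frac{f_L^2\kappa_L}{\rho\tilde\delta},\qquad\text{so that}\quad\delta_L=\frac{f_L^2\kappa_L}\rho.$$

Thus $\ell\in[\ell_1,\ell_2]$, where $\ell_1$ and $\ell_2$ are fixed positive multiples of $1/\Lambda$. We now fix $\Lambda$ large enough for the induction above, for $\ell_2<1/10$, and for the geometric condition (5.2) below, which does not involve $J$.

Let $g_{L+1}$ be the orthogonal projection of

$$v=\Big(1+\frac1\rho\Big)f_L\nu_L-\mu b$$

onto $\tilde s^\perp$. Then

$$g_{L+1}=v+O(\kappa),\qquad y_L=\frac{f_L}\rho\nu_L-\mu b+O(\kappa),\qquad f_{L+1}=\frac45+o(1).$$

Write $g_{L+1}=\lambda\nu_L+ty_{L-1}$. The pentagon side ending at $z(-\omega)$ is not parallel to $e_2$, so

$$|t|\delta_{L-1}=|g_{L+1}^Ts_{L-1}|=\mu|b^Td_{L-1}|+o(1)\asymp1.$$

Thus $|t|\asymp1/\kappa$. Since $y_{L-1}=O(\kappa)$, we also have $\lambda=O(1)$. Lemma 3.2 yields

$$\nu_{L+1}=\nu_L+O(\kappa^2),\qquad \kappa_{L+1}=\kappa_L(1+O(\kappa^2)).$$

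The next search line is orthogonal to the uniformly independent vectors $\nu_{L+1}$ and $y_L$. Since $\nu_{L+1}^T\tilde s=0$ and $y_L^T\tilde s=O(\kappa)$, it meets $\mathcal K$ at a point $x_{L+2}=\tilde x+O(\kappa)$. We have $s_{L+1}=(1-\ell)\tilde s+O(\kappa)$ and $g_L-f_L\nu_{L+1}=O(\kappa)$. Therefore

$$\delta_{L+1}=-g_{L+1}^Ts_{L+1}=-(g_L-f_L\nu_{L+1})^Ts_{L+1}=(1-\ell)\tilde\delta+O(\kappa^2).$$

This is positive and $\asymp\kappa$, so $s_{L+1}$ is a valid step.

Use primes for the next phase, noting that its first three targets do not depend on $\kappa'$. Define $y_{L+1}$, and hence $g_{L+2}$, by

$$y_{L+1}^Ts_{L+1}=\delta_{L+1},\qquad y_{L+1}^Tx_{L+2}=\frac{\delta_{L+1}}2,\qquad y_{L+1}^TTd_0'=0.\tag{4.12}$$

The images under $T$ of $s_{L+1},x_{L+2},Td_0'$ are close to multiples of $d_{-1}',z_0',d_0'$, with factors $\asymp1$. Hence $y_{L+1}=O(\kappa)$. Also $g_{L+2}^Ts_{L+1}=0$ and $\Delta_{L+1}=\delta_{L+1}/2$.

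Since $g_{L+2}=f_L\nu_{L+1}+y_L+O(\kappa)$, Lemma 3.2 now applies with $\lambda=f_L+O(\kappa)$ and $t=1+O(\kappa)$. It gives

$$\nu_{L+2}=\nu_L-\frac\rho{f_L}y_L+O(\kappa)=\frac{\rho\mu}{f_L}b+O(\kappa),\qquad \kappa_{L+2}=(1+\rho+o(1))\kappa_L.$$

Put $\theta=b^Tx_{L+2}=\frac35+o(1)$. The substitution

$$x'=Tx/\theta,\qquad g'=T^Tg,\qquad B'=\theta\,T^TBT$$

preserves formal runs and divides function values by $\theta$. It defines the coordinates of the next phase, in which $x_{L+2}$ becomes $x_0'$. Since $\nu_{L+2}^Tx_{L+2}=1+\rho/5+o(1)$, the new normalized pair satisfies

$$\nu_0'=e_3+O(\kappa),\qquad \kappa'=\Big(\frac35+o(1)\Big)\frac{1+\rho}{(1+\rho/5)^2}\,\kappa_L.$$

Consequently $7/\rho\le\kappa'/\kappa\le31/\rho$, so (4.3) persists.

By (4.9), both $x_0'-z_0'$ and $s_{-1}'-(1-\ell)d_{-1}'$ are $O(\kappa^{9/10})$. Since $T^Tb=e_3$,

$$g_0'=T^Tv+O(\kappa)=g_0^*+O(\kappa^{2/5}).$$

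By (4.12), the new search direction is a positive multiple of $d_0'+O(\kappa)$. Its ray therefore meets $\mathcal K$ again at $z_1'+O(\kappa^{9/10})$. Each of these error exponents strictly exceeds the one required in (i)–(iii). The entry conditions thus hold for phase $j+1$ when $J$ is large, and the construction continues indefinitely.

### The rate.

Every step satisfies $\Delta_i\ge\delta_i/10$. For $i<L$ this follows from (4.7), (4.8) and $\beta>1/4$. For the last two steps we have $\Delta_L=\frac15+o(1)$, $\delta_L=O(\kappa)$ and $\Delta_{L+1}=\delta_{L+1}/2$.

In the coordinates of a phase, all its values lie between $\frac12$ and $2$. Return to the coordinates of the first phase, and number the iterates consecutively. Since each $\theta$ exceeds $\frac12$, an iterate $k$ in phase $j$ satisfies $f_k\ge2^{-j}$. If $j>J$, then $k\ge N(j-1)$, so $\epsilon_k\le2^{1-j}$. Therefore

$$\inf_k\,f_k/\epsilon_k>0.\tag{4.13}$$

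## 5. The Function.

We need an elementary one-variable case of Whitney's extension theorem [Whi34].

**LEMMA 5.1.** *Let $E$ be a nonempty subset of a line or circle, and suppose that $G:E\to\mathbf R^d$ satisfies $\|G(s)-G(t)\|\le C|s-t|^{r+1}$. Then $G$ has a $C^r$ extension, constructed independently of $r$, with derivative zero on $E$ and values in the closed convex hull of $G(E)$. If a point of $E$ has distance $\sigma>0$ from the rest of $E$, the extension is constant within distance $\sigma/3$ of that point.*

**Proof** Extend $G$ continuously to $\bar E$. Fix a smooth function $\psi:[0,1]\to[0,1]$, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. On each bounded complementary interval $(s,t)$, put

$$G(u)=G(s)+\psi\Big(\frac{u-s}{t-s}\Big)(G(t)-G(s)).$$

On unbounded intervals extend by constants. Off $\bar E$, the derivative of order $l$, for $1\le l\le r$, is bounded by a multiple of $\operatorname{dist}(u,E)^{r+1-l}$. For $t\in\bar E$, the difference $G(u)-G(t)$ is bounded by a multiple of $|u-t|^{r+1}$. By induction, the first $r$ derivatives exist, are continuous, and vanish on $\bar E$. □

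**Proof of Theorem 3.1** We interpolate the gradients first on the cone, then at the interior iterates $x_{L+1}$, and finally add a penalty that enforces the line searches.

*Iterates on the cone.* Let $Y$ consist of $-\pi/2$ and the angles of the vertices of the two polygons. The values of $\tan(\phi/2)$ on $Y$ are approximately

$$-4.89,\ -1.40,\ -1.13,\ -1,\ -\tfrac13,\qquad 0.205,\ 0.317,\ 0.887,\ 1.35,\ 3,\ 132.$$

The involution $w\mapsto-1/(3w)$ sends the negative values to $0.068$, $0.238$, $0.296$, $\frac13$, $1$. Hence $Y$ is disjoint from its image under $T$. In the original coordinates, cone iterates from phases of opposite parity therefore have uniformly separated angles. Their gradients are bounded.

Phases of equal parity can be compared in their own coordinates. For $i\ge1$, a head iterate is displaced from its vertex by the positive angle

$$(J+i)^{-1}+(-1)^ij^{-3}+O(\kappa^{2/3}).$$

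Since $i=O(j)$, we have $j^{-3}=o((J+i)^{-2})$. The only iterates near the angle $-\pi/2$ have $i=0$, with displacement $j^{-3}+O(\kappa^{2/3})$. Tail iterates have exactly their target angles, with negative displacements. We conclude the following.

* A head iterate with index $i$ in phase $j$ has angular distance $\Omega(j^{-4})$ from other head iterates with index $i$. Its distance from all remaining cone iterates is $\Omega((J+i)^{-2})$.
* A tail iterate in phase $j$ has angular distance $\Omega(j^{-4}/L)$ from every other cone iterate.

Consider two of these iterates at angular distance $\sigma$. If they are head iterates with the same index $i$, then by (4.11) and (4.4) both gradients are within $C\sigma^{r+1}$ of $g_i^*$. Otherwise both are within $C\sigma^{r+1}$ of $e_3$, by (4.10), (4.4), and the boundedness of $\gamma^i(J+i)^{2r+2}$ in $i$. Here $C$ may depend on $J$ and $r$.

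Lemma 5.1 thus gives a $C^r$ function $G(\phi)$ that equals the prescribed gradient, and has derivative zero, at the angle of each cone iterate in the original coordinates. At these angles $G(\phi)^Tz(\phi)\ge\frac13-o(1)$, since the local values are at least $1-o(1)$ and $b^Tz(\cdot)\le3$. By adding a smooth nonnegative multiple of $e_3$, supported where $G(\phi)^Tz(\phi)<\frac1{10}$, we may assume that $G(\phi)^Tz(\phi)>0$ everywhere. Near $\mathcal K$ define

$$F(x)=G(\phi(x))^Tx,$$

where $\phi(x)$ is the polar angle. At each cone iterate, $F$ has the prescribed value and gradient.

*Iterates inside the cone.* We identify subsets of the unit disc in the plane $e_3^Tx=1$ with the cones that they generate. Consider the finitely many chords of the itinerary and their images under $T$. The exit chord meets each of the others in at most one point. For large $\Lambda$, therefore,

$$\Sigma=\{(1-\ell)z(-\omega)+\ell z(\omega):\ell_1\le\ell\le\ell_2\}\ \text{ meets no other chord.}\tag{5.2}$$

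Choose an open rectangle $U$ and a closed rectangle $Z\subset U$ with $\Sigma$ in its interior. Take $U$ so small that its closure misses the circle, the other chords and the closure of $TU$, and meets the exit chord only in its first fifth. We may also require $g_0^{*T}Tx\ge\frac12e_3^Tx$ on $U$, because $g_0^{*T}Tx=\frac45$ on the exit chord. These choices are independent of $J$. For large $J$, every $x_{L+1}$ lies in the interior of $Z$, in the coordinates of its phase.

Write $x=(\xi_1,\xi_2,\xi_3)^T$, and on $U$ set

$$F(x)=\Gamma(\xi_1/\xi_3)^T\,(\xi_1,\ \xi_2,\ \xi_3,\ \xi_2^2/\xi_3)^T,$$

where $\Gamma:\mathbf R\to\mathbf R^4$ is defined as follows. If $x_{L+1}$ is a multiple of $(u_1,u_2,1)^T$, prescribe $\Gamma(u_1)$ to be the coefficient vector of

$$g_{L+1}^Tx+\kappa\,(\xi_2-u_2\xi_3)^2/\xi_3.\tag{5.3}$$

This vector is $(T^Tg_0^*,0)+O(\kappa^{2/5})$. The abscissa $u_1=\cos(\omega+\zeta_j)+O(\kappa^{9/10})$ has distance $\Omega(j^{-4})$ from those of the other phases. Lemma 5.1 therefore supplies $\Gamma$, and $F>0$ on $U$.

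Within $U$, the last two search lines of phase $j$ satisfy $\xi_1/\xi_3=u_1+O(\kappa^{9/10})$. Thus $F$ equals (5.3) on a neighborhood of those portions of the lines. On $TU$ put $F(x)=F(Tx)$.

A partition of unity on the sphere combines these formulas into a positively homogeneous function $F$, which is $C^r$ off the origin and agrees with them on $U$, on $TU$ and near $\mathcal K$.

*The penalty.* Choose a nonnegative positively homogeneous function $V$, smooth off the origin, whose nonzero zeros are exactly $\mathcal K\cup Z\cup TZ$, and which equals

$$\Big(\xi_3-\sqrt{\xi_1^2+\xi_2^2}\Big)^2\Big/\xi_3$$

near $\mathcal K$. Set $f=F+MV$. Since $F>0$ at the nonzero zeros of $V$, compactness shows that $f\in\mathcal F_3^r$ for large $M$. Both $V$ and $\nabla V$ vanish at the iterates, so $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

*The line searches.* We work in the coordinates of a phase, composing $f$ and $V$ with $T$ if necessary. Every search line is within $o(1)$ of one of finitely many lines in the plane $e_3^Tx=1$, each crossing $\mathcal K$ transversally twice. No search line meets $TU$, and only the last two meet $U$.

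By compactness, we can choose intervals of a fixed small length about the crossings, and a constant $\sigma>0$, with the following properties. On these intervals, the second derivative of $V$ with respect to arclength is at least $\sigma$. On the rest of each line outside $U$, we have $V(x)\ge\sigma\|x\|\ge\sigma^2$.

For large $M$, it follows that $f>2$ outside the intervals and $U$. On each interval, the second derivative of $f$ is at least $\sigma M/2$. Hence, on the interval about a crossing $x$,

$$f\ge f(x)-\frac{(\text{slope of }f\text{ at }x)^2}{\sigma M}.\tag{5.4}$$

If the slope is zero, then $x$ is the unique minimizer on its interval. There are three kinds of step to check, and one large $M$ serves for all of them.

(a) For $i<L$, the crossings are $x_i$ and $x_{i+1}$. The slope at $x_{i+1}$ is zero. Near $x_i$, (5.4) gives $f\ge f_i-O(\delta_i^2)/(\sigma M)>f_{i+1}$, because $\Delta_i\ge\delta_i/10$ and $\delta_i=O(1)$.

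(b) For $i=L$, formula (5.3) shows that $x_{L+1}$ is the unique minimizer in $U$, with value $\frac45+o(1)$. Near $x_L$, (5.4) gives $f>0.9$. The other crossing is $\tilde x=x_{L+2}+O(\kappa)$. By the constancy property in Lemma 5.1, $\nabla f(\tilde x)=g_{L+2}$. The slope there is thus $O(\kappa)$, and (4.12) gives

$$f(\tilde x)=g_{L+2}^T\tilde x=f_{L+1}+y_{L+1}^T\tilde x=f_{L+1}+\tfrac12\delta_{L+1}+O(\kappa^2).$$

Since $\delta_{L+1}\asymp\kappa$, (5.4) shows that $f>f_{L+1}$ on the interval about $\tilde x$.

(c) For $i=L+1$, the ray meets only the interval about $x_{L+2}$, where the slope is zero. Its points in $U$ have the form $x_{L+1}+ts_{L+1}$ with $0\le t\le\frac13$. At these points (5.3) gives $f\ge f_{L+1}-\delta_{L+1}/3>f_{L+2}$.

Thus every step is the unique exact line search step, and the formal run is the BFGS run for $f$. In the $C^\infty$ case, the hypotheses of Lemma 5.1 hold for every $r$, so $f\in\mathcal F_3^\infty$.

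*Normalization.* Multiplying $x_0$ and $H_0$ by a positive constant multiplies all iterates by that constant. By (4.13), we may therefore arrange $f_k\ge\epsilon_k$ for all $k$. A linear change of variables then makes $H_0=I$.

For $n>3$, use the function $\chi f(x)+(1-\chi)\|(x,u)\|$ on $\mathbf R^3\times\mathbf R^{n-3}$. Here $\chi$ is a smooth cutoff, homogeneous of degree zero, equal to one for $\|u\|\le\|x\|$ and to zero for $\|u\|\ge2\|x\|$. Starting from $(x_0,0)$ reproduces the same run. □

## 6. Convergence at a Polynomial Rate.

The decay assumption on $(\epsilon_k)$ in the first part of Theorem 3.1 cannot be weakened.

**THEOREM 6.1.** *For every $f\in\mathcal F_n^2$ there exists $p>0$ such that every nonterminating BFGS run with an exact line search satisfies $f(x_k)=O(k^{-p})$.*

**Proof** In this proof and the next, $C$ denotes various constants depending only on $f$. By homogeneity, $\|\nabla f\|\le C$, $\|\nabla^2f(x)\|\le C/f(x)$ and $\|x\|\le Cf(x)$. In particular, $\|s_k\|\le Cf_k$ and $\Delta_k\le C\|s_k\|$. We first show

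$$\delta_k^2\le Cf_k\Delta_k.\tag{6.2}$$

This is immediate if $f_{k+1}\le f_k/2$. Otherwise $\psi(t)=f(x_k+ts_k)$ is at least $f_k/2$ on $[0,1]$, so $|\psi''|\le K:=Cf_k$ there. Since $\psi'(1)=0$, we have $\delta_k\le K$. Hence $f_{k+1}\le\psi(\delta_k/K)\le f_k-\delta_k^2/(2K)$, proving (6.2).

Define

$$q_k=s_k/\delta_k,\qquad P_k=H_k-h_kq_kq_k^T,\qquad w_k=P_kg_{k+1}/h_{k+1}.$$

Then $P_k$ is positive semidefinite, $P_kg_k=0$, and the update becomes

$$H_{k+1}=(I-q_kg_{k+1}^T)P_k(I-g_{k+1}q_k^T)+\delta_kq_kq_k^T.$$

It follows that $h_{k+1}=g_{k+1}^TP_kg_{k+1}$ and

$$q_{k+1}=q_k-w_k,\qquad P_{k+1}=P_k-h_{k+1}w_kw_k^T+\delta_kq_kq_k^T,\qquad g_{k+1}^Tw_k=1.\tag{6.3}$$

Next put $A_k=x_k^T\hat B_kx_k\ge0$. From (2.1), (2.2) and $\hat B_ks_k=0$,

$$A_{k+1}+\frac{f_{k+1}^2}{h_{k+1}}=A_k+\frac{(\delta_k-\Delta_k)^2}{\delta_k}\le A_k+\delta_k+C\Delta_k\|q_k\|.\tag{6.4}$$

The equality is a form of the energy identity of [Xie26, Lemma 2]. For convex functions $\Delta_k\le\delta_k$, but here we must control $q_k$. We use the scale-invariant quantity

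$$M_k=1+\|q_k\|+\frac{\operatorname{tr}P_k+A_k}{f_k}.$$

**Claim:** There exists $\eta\in(0,\frac12]$, depending only on $f$, such that whenever $l\ge k$ and $f_l\ge(1-\eta)f_k$, we have $l-k\le CM_k$ and $M_l\le CM_k$.

**Proof of claim.** Scale so that $f_k=1$. With sums over $k\le i<l$, put

$$W=\sum\|w_i\|,\qquad S=\sum\frac1{h_{i+1}},\qquad Q=\sum h_{i+1}\|w_i\|^2.$$

Then $W^2\le SQ$. By (6.3), $l-k\le CW$ and $\|q_i\|\le M_k+W$ for $k\le i\le l$. Taking traces in (6.3), and summing $\delta_i\|q_i\|^2=s_i^Tq_i$ by parts, gives

$$Q+\operatorname{tr}P_l=\operatorname{tr}P_k+x_l^Tq_l-x_k^Tq_k+\sum x_{i+1}^Tw_i\le C(M_k+W).$$

Since $\sum\Delta_i\le\eta$, inequality (6.2) gives $\sum\delta_i\le C\sqrt\eta\,(l-k)\le C\sqrt\eta\,W$. Summing (6.4) yields

$$\tfrac14S+A_l\le C(M_k+\sqrt\eta\,W).$$

Consequently

$$W^2\le C(M_k+\sqrt\eta\,W)(M_k+W),$$

with $C$ independent of $\eta$. For small $\eta$ this forces $W\le CM_k$, and the claim follows.

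Now consider an arbitrary single step, again with $f_k=1$. By (6.3) and (6.4), each of $\operatorname{tr}P_{k+1}$, $A_{k+1}$ and $f_{k+1}^2/h_{k+1}$ is at most $CM_k$. Since $h_{k+1}\|w_k\|^2\le\operatorname{tr}P_k$, we also have $f_{k+1}\|w_k\|\le CM_k$. Undoing the scaling,

$$f_{k+1}M_{k+1}\le Cf_kM_k.\tag{6.5}$$

Let $k_0=0$, and let $k_{m+1}$ be the first index at which the value is below $(1-\eta)f_{k_m}$. The claim shows that this index exists. Together with (6.5), it gives

$$k_{m+1}-k_m\le CM_{k_m},\qquad f_{k_m}M_{k_m}\le C^mf_0M_0.$$

For $k_m\le k<k_{m+1}$, we deduce $k\le C^{m+1}M_0f_0/f_k$, where we may take $C>1$. Also $e^{\eta m}\le f_0/f_k$. Hence

$$k\le CM_0\,(f_0/f_k)^{1+(\log C)/\eta},$$

which proves the theorem. □

## 7. Linear Convergence in the Planar and Convex Cases.

We finish by checking that the example needs both three variables and nonconvexity. The arguments adapt Powell's: the first uses the planar conjugacy relation exploited in [Pow00], and the second the trace and determinant method of [Pow76].

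**PROPOSITION 7.1.** *Let $f\in\mathcal F_n^2$, and suppose that $n=2$ or that $f$ is convex. Then every nonterminating BFGS run with an exact line search satisfies $\limsup f_k^{1/k}<1$.*

**Proof** Put $\lambda_i=\log(f_i/f_{i+1})$ and $R_k=k^{-1}\log(f_0/f_{k+1})$. By (6.2), both $\delta_i$ and $\Delta_i$ are at most $Cf_i\sqrt{\lambda_i}$. The arithmetic–geometric mean inequality gives $\prod_{i<k}\lambda_i\le R_k^k$. It suffices to prove $\liminf R_k>0$.

Suppose first that $n=2$. Both $g_{i+2}$ and $y_i\ne0$ are orthogonal to $s_{i+1}$, so $g_{i+2}=t_iy_i$ for some $t_i$. By (2.1), $f_{i+2}=t_i(\delta_i-\Delta_i)$. The determinants $D_i=\det[g_i\ g_{i+1}]$ are nonzero and bounded, and $D_{i+1}=t_iD_i$. Therefore

$$\frac{|D_0|}C\le\prod_{i<k}\frac{|\delta_i-\Delta_i|}{f_{i+2}}\le\big(C\sqrt{R_k}\,e^{2R_k}\big)^k,$$

and the result follows.

Now suppose that $f$ is convex, and put $z=x_{i+1}/f_{i+1}$. For all $d$,

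$$g_i^T(z+d)\le f(z+d)\le g_{i+1}^T(z+d)+C\|d\|^2.$$

The second inequality follows from Taylor's theorem for small $d$, and from Lipschitz continuity otherwise. Choosing $d=-y_i/(2C)$ gives $\|y_i\|^2\le4Cy_i^Tz\le4C\delta_i/f_{i+1}$. By (2.2), it follows that

$$f_{i+1}\operatorname{tr}B_{i+1}\le f_i\operatorname{tr}B_i-\frac{f_i\|g_i\|^2}{h_i}+C.$$

Euler's identity bounds $\|g_i\|$ away from zero. For large $k$ we thus have $\operatorname{tr}B_k\le Ck/f_k$ and $\sum_{i<k}f_i/h_i\le Ck$. The BFGS determinant formula $\det B_{i+1}=(h_i/\delta_i)\det B_i$ now gives

$$\big(C\sqrt{R_k}\big)^{-k}\det B_0\le\det B_k\le\big(Cke^{kR_k}/f_0\big)^n.$$

Taking $k$th roots again shows $\liminf R_k>0$. □

## 8. Conclusions.

For $n\ge3$ and finite $r\ge2$, a positive sequence bounds the values of some exact line search BFGS run on some function in $\mathcal F_n^r$ from below if and only if it is $O(k^{-p})$ for some $p>0$. Steepest descent converges Q-linearly on every function in this class.

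Our lower bound concerns a specially chosen starting point, and the function we construct is not semi-algebraic. It therefore does not address the randomly initialized semi-algebraic setting of [LO13]. We also do not know whether a polynomial lower bound is possible for a function that is $C^\infty$ away from the origin.
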